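\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{tgtermes}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\AVaR}{AVaR}

\title{Variance Reduction by Smoothing\\ in Sample-Based Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract }
Smoothing the data with a kernel counteracts the downward bias of the sample average approximation (SAA). Simulations of Dentcheva and Lin with normal data suggest that it also lowers the variance of the optimal value. We ask for which distributions this is true, and we give the exact answer for problems that evaluate the Average Value-at-Risk, its combinations with the mean, and a wide class of optimized certainty equivalents. Smoothing never increases the variance, whatever the kernel, the bandwidth and the sample size, if and only if the data have a nondecreasing Stein kernel. The normal, lognormal, gamma and Pareto laws with finite variance qualify. No bounded law does, and the normal law is the only symmetric one that does. If the score of the data is convex, smoothing reduces every convex measure of dispersion. For the Average Value-at-Risk, we obtain explicit bandwidths at which the mean-square error is strictly smaller than that of SAA. For problems with simple recourse, variance reduction characterizes the multivariate normal distribution. The proofs rest on two covariance inequalities for the spacings of a sample.

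\textbf{Keywords }
Kernel estimators, sample average approximation, Average Value-at-Risk, optimized certainty equivalent, Stein kernel, convex order.

\section{Introduction}

The cost or the risk of an uncertain position is often the optimal value of a problem
\begin{equation}
\label{p:basic}
\theta=\min_{u\in U}\Eb[F(u,X)],
\end{equation}
in which the law of $X$ is known only through independent observations $X_1,\dots,X_N$. Given a kernel $K$ and a bandwidth $h\ge0$, one may estimate $\theta$ by
\begin{equation}
\label{p:kernel}
\theta_h^{(N)}=\min_{u\in U}\frac1N\sum_{i=1}^N\int F(u,X_i+hz)K(z)\,dz .
\end{equation}
For $h=0$ this is the sample average approximation $\theta_{SAA}^{(N)}$, which underestimates $\theta$ on average \cite{MMW,SDR}.

Dentcheva and Lin \cite{DL} proved that a small positive bandwidth reduces this bias when $F(u,\cdot)$ is convex and has a H\"older-type modulus of continuity. They also showed that the standard deviation, the mean absolute deviation and the root mean-square error of $\theta_h^{(N)}$ exceed those of SAA by at most a multiple of a power of $h$. Their simulations for the Average Value-at-Risk of a normal variable look better than these bounds: in every table, the variance is nonincreasing along the fixed bandwidths. They left a sharper analysis for future work. The method is extended to composite functionals in \cite{DLP}, and a related numerical study is \cite{AN}.

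In statistics, the effect of smoothing on the variance is usually studied through expansions for large $N$ and vanishing $h$. They show a second-order gain for distribution functions and quantiles \cite{Azz} and for quantile regression \cite{FGH}. For the kernel estimator of expected shortfall in \cite{Sca}, which is close to \eqref{p:kernel}, the expansion of Chen \cite{Chen} shows no such gain. We know of no earlier result that determines the sign of $\Var\theta_h^{(N)}-\Var\theta_{SAA}^{(N)}$ for the Average Value-at-Risk at a general finite sample size.

Our question is how much the observation of \cite{DL} owes to the choice of normal data: \emph{for which distributions does smoothing never increase the variance of the optimal value?} The class of problems has to be restricted for this question to have an interesting answer. In least-squares regression of $Y=X$ on $X$, the SAA value is identically zero, while the standard normal kernel gives the random value $h^2+h^2s^2/(h^2+s^2)$, where $s^2=\frac1N\sum_iX_i^2$. We work with optimized certainty equivalents \cite{BT}, the class to which the experiments in \cite{DL} belong.

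For data with mean $\mu$, finite variance, and a density $p$ that is positive on an interval, the answer is that the Stein kernel
\[
\tau(x)=\frac1{p(x)}\int_x^\infty(y-\mu)\,p(y)\,dy
\]
must be nondecreasing. The general statement, Corollary~\ref{c:iff}, requires no density. Under this condition, for all $K$, $h$ and $N$,
\begin{equation}
\label{e:intro}
\Var\theta_h^{(N)}+\Var\big(\theta_h^{(N)}-\theta_{SAA}^{(N)}\big)\le\Var\theta_{SAA}^{(N)} .
\end{equation}
If the condition fails, every kernel increases the variance for some combination of the mean and the Average Value-at-Risk, by a factor that stays away from one as $N\to\infty$.

The reason for \eqref{e:intro} is that smoothing adds more to the optimal value when the observations lie close together. When $\tau$ is nondecreasing, such samples tend to have a low optimal value, so the correction works against the fluctuation. We make this precise by a covariance inequality. Its closest relatives are the inequalities of Hu \cite{Hu} for two convex functions of a normal vector, and of Bonnefont, Hillion and Saumard \cite{BHS} for product measures and two functions whose second derivatives have matching signs. Neither applies here, because the correction is a difference of convex functions whose second derivatives have no fixed sign. We do use the total positivity of Hoeffding's kernel, as is done in \cite{BHS}.

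Section~\ref{s:smooth} describes how the smooth estimators depend on the sample. Section~\ref{s:variance} contains the characterization, a converse for the loss function, and the comparison in the convex order. Applications are given in section~\ref{s:applications}, and section~\ref{s:numerical} relates the results to the experiments in \cite{DL}.

\section{Smooth estimators of risk}
\label{s:smooth}

Except in section~\ref{s:recourse}, $X$ is a nonconstant real random variable with mean $\mu$ and variance $\sigma^2<\infty$. We put $\Xb=(X_1,\dots,X_N)$, denote the sample mean by $\bar X$, and write $\theta_h$ for $\theta_h^{(N)}$. Bandwidths are deterministic. A kernel is a function $K$ with the following properties.
\begin{itemize}
\item[(k1)] $K$ is a probability density and $K(-z)=K(z)$.
\item[(k2)] $m_2(K)=\int |z|^2K(z)\,dz$ is finite.
\end{itemize}
We let $Z$ be a random variable with density $K$, independent of the data. Its distribution function is $G$, and $m_1(K)=\Eb|Z|$.

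A \emph{loss} is a convex nondecreasing function $\ell:\Rb\to\Rb$ whose limiting slopes satisfy $\ell'(-\infty)<1<\ell'(+\infty)$. We study \eqref{p:basic} with $U=\Rb^n$ and
\begin{equation}
\label{p:oce}
F(u,x)=\sum_{j=1}^n c_j\big(u_j+\ell_j(x-u_j)\big),\qquad c_j>0,
\end{equation}
where each $\ell_j$ is a loss of one of two types.
\begin{itemize}
\item[(l1)] $\ell(t)=\kappa t+\frac{1-\kappa}{\alpha}t_+$ with $\kappa\in[0,1)$ and $\alpha\in(0,1)$.
\item[(l2)] $\ell'$ is locally absolutely continuous and $\ell'':\Rb\to[0,\infty)$ is log-concave.
\end{itemize}
A single loss of type (l1) gives the \emph{mean--AVaR problem}, whose value is $\kappa\mu+(1-\kappa)\AVaR_\alpha(X)$, see \cite{RU}. Sums of such terms give finite mixtures of Average Values-at-Risk. Type (l2) includes $e^t-1$ (the entropic risk measure), $\frac12(1+t)_+^2-\frac12$ (the monotone mean--variance), and $t_+^p$ for $p\ge2$.

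Problem \eqref{p:kernel} is the SAA problem for the losses $\ell_h(t)=\Eb[\ell(t+hZ)]$. We consider only bandwidths for which these functions are finite, which is no restriction for type (l1). For $h>0$, the function $\ell_h$ is a continuously differentiable loss with $\ell_h'(t)=\Eb[\ell'(t+hZ)]$.

\subsection{Dependence of the optimal value on the sample}

For a loss $\ell$ and $x\in\Rb^N$, we define
\[
T_\ell(x)=\min_{u\in\Rb}\Big\{u+\frac1N\sum_{i=1}^N\ell(x_i-u)\Big\}.
\]
The minimum is attained because of the condition on the slopes. A function on $\Rb^N$ is \emph{symmetric} if it is invariant under permutations of the coordinates. A vector $v$ is \emph{ordered like} $x$ if $x_i\ge x_j$ implies $v_i\ge v_j$.

\begin{proposition}
\label{p:T}
The function $T_\ell$ is symmetric and convex, and $|T_\ell(x)-T_\ell(y)|\le\|x-y\|_\infty$. If $\ell$ is $C^1$, then so is $T_\ell$, and for any minimizer $u$,
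\begin{equation}
\label{e:weights}
N\,\partial_iT_\ell(x)=\ell'(x_i-u),\qquad \sum_{i=1}^N\partial_iT_\ell(x)=1 .
\end{equation}
In that case $\nabla T_\ell(x)$ is ordered like $x$, and $\phi=T_\ell$ has the property
\begin{itemize}
\item[(m)] $\partial_i\phi$ is nonnegative, nondecreasing in $x_i$, and nonincreasing in $x_j$ for $j\ne i$.
\end{itemize}
\end{proposition}
\begin{proof}
Symmetry is clear, and partial minimization preserves convexity. The function $T_\ell$ is nondecreasing and $T_\ell(x+t\one)=T_\ell(x)+t$, which gives the Lipschitz bound.

Let $\ell$ be $C^1$. The differentiable function $y\mapsto u+\frac1N\sum_i\ell(y_i-u)$ majorizes $T_\ell$ and equals it at $x$. Its gradient is therefore the only subgradient of $T_\ell$ at $x$, and $T_\ell$ is $C^1$. The minimizers are the roots of $\sum_i\ell'(x_i-u)=N$, so \eqref{e:weights} holds. The smallest root is nondecreasing in $x_j$. Hence $\partial_iT_\ell$ is nonincreasing in $x_j$ for all $i\neq j$. Since the partial derivatives sum to one, $\partial_jT_\ell$ is nondecreasing in $x_j$.
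\end{proof}

\begin{definition}
A symmetric Lipschitz $C^1$ function $\psi:\Rb^N\to\Rb$ is \emph{dispersive} if, whenever $x_1\ge\dots\ge x_N$,
\[
\sum_{i=1}^k\partial_i\psi(x)\ge0\quad\text{for }k<N,\qquad\text{and}\qquad\sum_{i=1}^N\partial_i\psi(x)=0 .
\]
\end{definition}
In other words, $\psi$ depends only on the spacings $x_k-x_{k+1}$ of the ordered sample and is nondecreasing in each of them. Summation by parts gives
\begin{equation}
\label{e:abel}
\langle v,\nabla\psi(x)\rangle\ge0\quad\text{whenever $v$ is ordered like $x$.}
\end{equation}

\begin{proposition}
\label{p:disp}
The function $T_{\ell_{h_1}}-T_{\ell_{h_2}}$ is dispersive in each of the following cases:
\begin{itemize}
\item[(a)] $\ell$ is of type (l1) and $0<h_1<h_2$;
\item[(b)] $\ell$ is of type (l2) and $0=h_1<h_2$;
\item[(c)] $\ell$ is of type (l2), $K$ is normal, and $0<h_1<h_2$.
\end{itemize}
\end{proposition}
\begin{proof}
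Let $x_1\ge\dots\ge x_N$, and let $u$ and $\tilde u$ be minimizers for $h_1$ and $h_2$. Put $w_i=\ell_{h_1}'(x_i-u)$ and $\tilde w_i=\ell_{h_2}'(x_i-\tilde u)$. Both vectors sum to $N$. It suffices to show that
\begin{equation}
\label{e:cross}
w_j>\tilde w_j\ \text{ and }\ i<j\quad\Longrightarrow\quad w_i\ge\tilde w_i .
\end{equation}
Indeed, for each $k$ we then have either $w_j\le\tilde w_j$ for all $j>k$, or $w_i\ge\tilde w_i$ for all $i\le k$. In both cases $\sum_{i\le k}(w_i-\tilde w_i)\ge0$.

(a) Here $\ell_h'(t)=\kappa+\frac{1-\kappa}\alpha G(t/h)$. If $w_j>\tilde w_j$, then $(x_j-u)/h_1>(x_j-\tilde u)/h_2$. This inequality persists when $x_j$ is replaced by $x_i\ge x_j$, which gives \eqref{e:cross}.

(b) Suppose that $w_j>\tilde w_j$, and put $s=x_j-u$ and $d=x_i-x_j\ge0$. Since $\ell'(s)>\inf\ell'$, the interval $\{\ell''>0\}$ contains points to the left of $s$. If $\ell''(s)=0$, it follows that $\ell''$ vanishes on $[s,\infty)$, and $w_i=\sup\ell'\ge\tilde w_i$. Otherwise let $\lambda=\ell''(s+d)/\ell''(s)$. By log-concavity, $\ell''(y+d)-\lambda\ell''(y)$ is nonnegative for $y\le s$ and nonpositive for $y\ge s$. Thus
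\[
\ell'(y+d)-\lambda\ell'(y)\le\ell'(s+d)-\lambda\ell'(s)\quad\text{for all }y .
\]
We substitute $y=x_j-\tilde u+h_2Z$ and take expectations. The result is $w_i-\tilde w_i\ge\lambda(w_j-\tilde w_j)\ge0$.

(c) Convolution preserves log-concavity, so $\ell_{h_1}$ is of type (l2). Smoothing it with bandwidth $(h_2^2-h_1^2)^{1/2}$ gives $\ell_{h_2}$, and (b) applies.
\end{proof}

The argument in (b) is a version of the known fact that adding independent noise to a log-concave variable increases it in the dispersive order \cite{LT,DW}.

We call bandwidths $0\le h_1<h_2$ \emph{comparable} if $h_1=0$, or all $\ell_j$ are of type (l1), or $K$ is normal. For such a pair, write $\theta_{h_1}=T^1(\Xb)$ and $\theta_{h_2}=T^2(\Xb)$. If $h_1=0$, we replace in $T^1$ each loss $\ell$ of type (l1) by $\ell_\varepsilon$ with $0<\varepsilon<h_2$. This changes $T^1$ by $O(\varepsilon)$ uniformly, and the inequalities that we prove pass to the limit $\varepsilon\downarrow0$. By Propositions~\ref{p:T} and~\ref{p:disp}, we may therefore assume in their proofs that
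\begin{equation}
\label{e:reduction}
\begin{gathered}
T^1\text{ and }T^2\text{ are symmetric, convex, Lipschitz and }C^1,\text{ they satisfy (m),}\\
\text{their gradients at }x\text{ are ordered like }x,\text{ and }T^1-T^2\text{ is dispersive.}
\end{gathered}
\end{equation}

\section{Variance relations for the kernel smoothing}
\label{s:variance}

Let $H$ be the distribution function of $X$, let $\bar H=1-H$, and let $-\infty\le a<b\le\infty$ be the infimum and the supremum of the support. Put $k(s,t)=H(s\wedge t)\bar H(s\vee t)$. Hoeffding's identity (see \cite{SW}) states that
\begin{equation}
\label{e:hoeffding}
\Cov\big(f_1(X),f_2(X)\big)=\iint f_1'(s)\,k(s,t)\,f_2'(t)\,ds\,dt
\end{equation}
for nondecreasing locally absolutely continuous functions with $\Eb[f_i(X)^2]<\infty$ and for differences of such functions. In particular, it holds for Lipschitz functions. We set
\[
g(s)=\int k(s,t)\,dt=\Eb\big[(X-\mu)\one_{\{X>s\}}\big].
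\]
This function has integral $\sigma^2$, is positive on $(a,b)$, and vanishes outside $[a,b]$. It is nondecreasing to the left of $\mu$ and nonincreasing to the right, so it is bounded away from zero on compact subsets of $(a,b)$.

\begin{definition}
A \emph{Stein kernel} of $X$ is a measurable function $\tau:\Rb\to[0,\infty]$ such that $\tau(s)P_X(ds)=g(s)\,ds$. Equivalently, $\Cov(X,f(X))=\Eb[\tau(X)f'(X)]$ for all Lipschitz $C^1$ functions $f$.
\end{definition}
A Stein kernel, if it exists, is unique up to $P_X$-null sets. It is constant exactly for the normal laws; see \cite{Sau} for background. Our condition on the data is the following.
\begin{itemize}
\item[(d1)] $X$ has a nondecreasing Stein kernel.
\end{itemize}
A Stein kernel vanishes at atoms and has mean $\sigma^2$. Under (d1), therefore, $b$ is not an atom and $\tau$ is finite on $(a,b)$. An atom at $a$ is allowed.

\begin{theorem}
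\label{t:cov}
Assume (d1). If $\phi$ is a symmetric Lipschitz $C^1$ function with property (m) and $\psi$ is dispersive, then $\Cov(\phi(\Xb),\psi(\Xb))\ge0$.
\end{theorem}
\begin{proof}
We interpolate by resampling, a standard device (cf.\ \cite{Cha}). For $\rho\in[0,1]^N$, let $x^\rho$ be obtained from $x$ by keeping $x_j$ with probability $\rho_j$ and otherwise replacing it with a fresh copy of $X$, independently for all $j$. The function $\Gamma(\rho)=\Eb[\phi(\Xb^\rho)\psi(\Xb)]$ is affine in each $\rho_i$, and the covariance equals $\Gamma(\one)-\Gamma(0)$.

The derivative $\partial_i\Gamma$ is the difference between the values at $\rho_i=1$ and $\rho_i=0$. It is the expected covariance in the variable $X_i$ when all other variables are held fixed. By \eqref{e:hoeffding} and symmetry,
\[
\partial_i\Gamma(\rho)=\Eb\iint\partial_1\psi(s,\Xb_{-i})\,k(s,t)\,\partial_1\phi(t,\Xb_{-i}^\rho)\,dt\,ds ,
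\]
where the subscript $-i$ indicates that coordinate $i$ is omitted. From now on all $\rho_j$ are equal to one number $\rho$. For $s\in(a,b)$ and $y\in\Rb^{N-1}$, define
\[
r(s;y)=\int_0^1\!\!\int\Eb\big[\partial_1\phi(t,y^\rho)\big]\,\frac{k(s,t)}{g(s)}\,dt\,d\rho ,
\]
and put $r(a;y)=0$ if $a$ is finite. We integrate over $\rho$ and use $g(s)\,ds=\tau(s)P_X(ds)$ to obtain
\begin{equation}
\label{e:rep}
\Cov(\phi(\Xb),\psi(\Xb))=\Eb\big\langle v(\Xb),\nabla\psi(\Xb)\big\rangle,\qquad v_i(x)=\tau(x_i)\,r(x_i;x_{-i}).
\end{equation}

By (m), $r$ is nonnegative, and it is symmetric and nonincreasing in $y$. It is also nondecreasing in $s$. Indeed, for $a<s<s'<b$, the probability densities $k(s,\cdot)/g(s)$ and $k(s',\cdot)/g(s')$ are positive on the same interval, and there
\begin{equation}
\label{e:tp2}
\frac{k(s',t)}{k(s,t)}=\frac{H(s'\wedge t)}{H(s\wedge t)}\cdot\frac{\bar H(s'\vee t)}{\bar H(s\vee t)}
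\end{equation}
is a product of two positive nondecreasing functions of $t$. The second density is thus stochastically larger than the first, while $\partial_1\phi$ is nondecreasing in its first argument.

Let $x_i\ge x_j$, and let $z$ collect the remaining coordinates. Then
\[
r(x_i;x_j,z)\ge r(x_j;x_j,z)\ge r(x_j;x_i,z)\ge0 .
\]
Since $\tau(x_i)\ge\tau(x_j)\ge0$, the vector $v(x)$ is ordered like $x$. The claim follows from \eqref{e:rep} and \eqref{e:abel}.
\end{proof}

\begin{theorem}
\label{t:main}
Assume (d1). For every problem of the form \eqref{p:oce}, every kernel, every $N$, and all comparable bandwidths $h_1<h_2$,
\begin{equation}
\label{e:main}
\Var\theta_{h_2}+\Var(\theta_{h_2}-\theta_{h_1})\le\Var\theta_{h_1}.
\end{equation}
In particular, \eqref{e:intro} holds. If all losses are of type (l1) or the kernel is normal, then $\Var\theta_h$ is nonincreasing in $h\in[0,\infty)$.
\end{theorem}
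\begin{proof}
The right-hand side of \eqref{e:main} minus the left-hand side equals $2\Cov(\theta_{h_2},\theta_{h_1}-\theta_{h_2})$. In view of \eqref{e:reduction}, Theorem~\ref{t:cov} applies with $\phi=T^2$ and $\psi=T^1-T^2$.
\end{proof}

The converse requires nothing of $X$ beyond a finite variance.

\begin{theorem}
\label{t:converse}
Suppose that (d1) fails, and let $K$ be any kernel. For every sufficiently small $h>0$, there are $\alpha,\kappa\in(0,1)$ and $\varepsilon>0$ such that, in the mean--AVaR problem with these parameters,
\[
\Var\theta_h^{(N)}>(1+\varepsilon)\Var\theta_{SAA}^{(N)}\quad\text{for all sufficiently large }N .
\]
\end{theorem}
\begin{proof}
Let $X^*$ have the density $g/\sigma^2$ and be independent of all other variables. Up to centering, this is the zero-bias transform of $X$ introduced in \cite{GR}.

\emph{Step 1.} We show that for all small $h$ there are $q,t\in\Rb$ with
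\begin{equation}
\label{e:test}
P(X+hZ>t)<P(X\ge q),\qquad P(X^*+hZ>t)>P(X^*>q).
\end{equation}
If $b$ is an atom, take $q=b$ and choose $t$ with $0<P(X+hZ>t)<P(X=b)$. Then $P(b+hZ>t)>0$. Since $X^*$ charges every left neighborhood of $b$, we get $P(X^*+hZ>t)>0=P(X^*>b)$.

Suppose now that $b$ is not an atom. The function $S(s)=P(X^*>s)$ is a decreasing homeomorphism of $(a,b)$ onto $(0,1)$. Define $\Lambda:[0,1]\to[0,1]$ by $\Lambda(0)=0$, $\Lambda(1)=1$, and
\[
\Lambda(S(s))=P(X\ge s),\qquad s\in\Rb .
\]
On $(0,1)$ this function is positive and upper semicontinuous, and $\Lambda(0+)=0$. If it were convex there, its right derivative $\Lambda'$ would be positive and nondecreasing, and $P_X(ds)=\sigma^{-2}\Lambda'(S(s))g(s)\,ds$ on $(a,b)$. Then $\sigma^2/\Lambda'(S(s))$, extended by $0$ for $s\le a$ and by $\infty$ for $s\ge b$, would be a nondecreasing Stein kernel.

Hence $\Lambda$ exceeds its chord $L$ somewhere on an interval $[y_1,y_2]\subset(0,1)$. For a small $\eta>0$, the function $\Lambda(y)-L(y)+\eta(y-y_1)(y-y_2)$ attains its maximum over this interval at an interior point $y_0$. Consequently, for some $\lambda\in\Rb$,
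\begin{equation}
\label{e:touch}
\Lambda(y)\le\Lambda(y_0)+\lambda(y-y_0)-\eta(y-y_0)^2,\qquad y\in[y_1,y_2].
\end{equation}
Let $q=S^{-1}(y_0)$. Choose $\delta,c>0$ such that $S(s)\in[y_1,y_2]$ and $|S(s)-y_0|\ge c|s-q|$ for $|s-q|\le2\delta$. For small $h$, choose $t=t_h$ so that $Y=S(t-hZ)$ has mean $y_0+h^3$. As $\Eb[Y]=P(X^*+hZ>t)$, the second inequality in \eqref{e:test} holds. Moreover, $t_h\to q$ as $h\downarrow0$.

The complement of the event $E=\{|hZ|\le\delta\}$ has probability $o(h^2)$ by (k2). Once $|t-q|\le\delta$, we have $Y\in[y_1,y_2]$ on $E$, and the symmetry of $Z$ gives
\[
\Eb\big[(Y-y_0)^2\one_E\big]\ge c^2\,\Eb\big[(t-q-hZ)^2\one_E\big]\ge c^2h^2\,\Eb[Z^2\one_E].
\]
Since $Y$ and $\Lambda$ are bounded, \eqref{e:touch} yields
\[
P(X+hZ>t)=\Eb[\Lambda(Y)]\le P(X\ge q)-\eta c^2m_2(K)h^2+o(h^2).
\]
This proves \eqref{e:test}.

\emph{Step 2.} Fix $h,q,t$ as in \eqref{e:test}, and choose $\alpha$ strictly between $P(X+hZ>t)$ and $P(X\ge q)$. Let $A_0=T_\ell$ and $A_h=T_{\ell_h}$ for $\ell(s)=s_+/\alpha$. Both functions are nondecreasing and $\frac1{N\alpha}$-Lipschitz in each coordinate. For $A\in\{A_0,A_h\}$, symmetry and \eqref{e:hoeffding} give
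\begin{equation}
\label{e:zerobias}
N\Cov\big(\bar X,A(\Xb)\big)=N\Cov\big(X_1,A(\Xb)\big)=\sigma^2\,\Eb\big[N\partial_1A(X^*,X_2,\dots,X_N)\big].
\end{equation}
By the law of large numbers, the event
\[
\frac1N\Big(1+\sum_{i\ge2}G\Big(\frac{X_i-t}h\Big)\Big)<\alpha<\frac1N\,\#\{i\ge2:X_i\ge q\}
\]
has probability tending to one. On this event, whatever the first coordinate $s$ is, the minimizers of the smoothed problem are smaller than $t$, and those of the SAA problem are at least $q$. In particular, $A_0$ does not depend on $s$ as long as $s<q$. Therefore, for almost every $s$,
\[
N\partial_1A_h(s,\Xb_{-1})\ge\frac1\alpha G\Big(\frac{s-t}h\Big),\qquad N\partial_1A_0(s,\Xb_{-1})\le\frac1\alpha\one_{\{s>q\}} .
\]
It follows from \eqref{e:zerobias} that
\[
\liminf_{N\to\infty}N\Cov\big(\bar X,A_h(\Xb)-A_0(\Xb)\big)\ge\gamma:=\frac{\sigma^2}\alpha\big(P(X^*+hZ>t)-P(X^*>q)\big)>0 .
\]
In the mean--AVaR problem, $\theta_h=\kappa\bar X+(1-\kappa)A_h(\Xb)$. By the Efron--Stein inequality, both $\Var A_0(\Xb)$ and $\Var\theta_0$ are at most $\sigma^2/(N\alpha^2)$. Expanding the variances, we obtain
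\[
\liminf_{N\to\infty}N\big(\Var\theta_h-\Var\theta_0\big)\ge2\kappa(1-\kappa)\gamma-(1-\kappa)^2\sigma^2/\alpha^2 .
\]
The right-hand side is positive for $\kappa$ close to one, and $N\Var\theta_0$ is bounded.
\end{proof}

\begin{corollary}
\label{c:iff}
For a nonconstant $X$ with finite variance, the following are equivalent.
\begin{itemize}
\item[(i)] $X$ has a nondecreasing Stein kernel.
\item[(ii)] $\Var\theta_h^{(N)}\le\Var\theta_{SAA}^{(N)}$ for all problems \eqref{p:oce} and all $K$, $h$, $N$.
\item[(iii)] For some kernel, this inequality holds for all mean--AVaR problems and all $h$, $N$.
\item[(iv)] For all $\alpha$, $K$, $N$, the variance of the kernel estimator of $\AVaR_\alpha(X)$ is nonincreasing in $h$.
\end{itemize}
These properties hold for both $X$ and $-X$ if and only if $X$ is normal.
\end{corollary}
\begin{proof}
Theorem~\ref{t:main} shows that (i) implies (ii) and (iv). Clearly (ii) implies (iii), and (iii) implies (i) by Theorem~\ref{t:converse}.

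Suppose that (i) fails. By Theorem~\ref{t:converse} and continuity in the bandwidth, there are $K$, $N$, a loss $\ell$ of type (l1) with $\kappa>0$, and $0<h_1<h_2$ such that $\Var\theta_{h_1}<\Var\theta_{h_2}$. Define $\beta\in(0,1)$ by $1/\beta=2\kappa+(1-\kappa)/\alpha$, and consider the kernels
\[
K_R(z)=\frac{\beta(1-\kappa)}\alpha K(z)+\frac{2\beta\kappa}{R}K\Big(\frac zR\Big).
\]
Smoothing $t_+/\beta$ with $K_R$ at a bandwidth $h>0$ gives a loss $f_R$ with
\[
f_R'(t)=\frac{1-\kappa}\alpha G\Big(\frac th\Big)+2\kappa\, G\Big(\frac t{Rh}\Big).
\]
As $R\to\infty$, this converges to $\ell_h'$ locally uniformly. Minima of convex functions converge when the limit is coercive, so $T_{f_R}(x)-T_{f_R}(0)\to T_{\ell_h}(x)-T_{\ell_h}(0)$. These functions are dominated by $\|x\|_\infty$, and the variances converge as well. Taking $h=h_1$ and $h=h_2$, we see that (iv) fails for the level $\beta$ and the kernel $K_R$ with $R$ large.

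Finally, if $\tau$ is a Stein kernel of $X$, then $\tau(-\,\cdot)$ is one of $-X$. By uniqueness, both variables satisfy (i) exactly when $X$ has a constant Stein kernel.
\end{proof}

Among smooth, strictly convex losses, the log-concavity in (l2) is also necessary, even for normal data.

\begin{theorem}
\label{t:loss}
Let $\ell$ be nondecreasing and $C^2$ with $\ell''>0$, let $K$ be uniform on $[-1,1]$, and let $N=2$. Suppose that $\Var\theta_h\le\Var\theta_0$ for all $h>0$, all normal $X$, and every positive multiple of $\ell$ that is a loss. Then $\ell''$ is log-concave.
\end{theorem}
\begin{proof}
Let $f$ be a $C^2$ loss with $f''>0$, and let $f'(s_f)=1$. With $d=(x_1-x_2)/2$, we have
\[
T_f(x)=\frac{x_1+x_2}2+D(d),\qquad D(d)=\min_s\Big\{\frac{f(s+d)+f(s-d)}2-s\Big\}.
\]
The minimizer is within $|d|$ of $s_f$, so Taylor's formula gives $D(d)-D(0)=\frac12f''(s_f)d^2+o(d^2)$. As $D$ is Lipschitz, $|D(d)-D(0)|\le Cd^2$ for all $d$. For normal data, $X_1+X_2$ and $X_1-X_2$ are independent. By dominated convergence,
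\[
\Var T_f(\Xb)=\frac{\sigma^2}2+\frac{\sigma^4}8f''(s_f)^2+o(\sigma^4)\quad\text{as }\sigma\downarrow0 .
\]
Fix $s_0\in\Rb$, and apply this to $\ell/\ell'(s_0)$ and $\ell_h/\ell'(s_0)$. We obtain $\ell_h''(s_h)\le\ell''(s_0)$, where $s_h\in[s_0-h,s_0+h]$ solves $\ell_h'(s_h)=\ell'(s_0)$. In terms of $J=\ell''\circ(\ell')^{-1}$ and $W=\ell'(s_h+hZ)$, this reads $\Eb[J(W)]\le J(\Eb[W])$.

The variable $W$ is nonconstant, has mean $\ell'(s_0)$, and converges uniformly to its mean as $h\downarrow0$. If $J$ were not concave, then $-J$ would satisfy an inequality of the form \eqref{e:touch} near some point $\ell'(s_0)$, which is a contradiction for small $h$. Thus $J$ is concave. The continuous function $\log\ell''=\log J(\ell')$ has the nonincreasing right derivative $J'_+(\ell')$, so it is concave.
\end{proof}

Under a stronger condition on the data, the variance can be replaced by any convex measure of dispersion. The condition is that the score is convex.
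\begin{itemize}
\item[(d2)] $X$ has a density $e^{-V}$ on $(a,\infty)$, where $a\ge-\infty$ and $V'$ is concave.
\end{itemize}
Note that $V'$ is then nondecreasing, since otherwise $e^{-V}$ would not be integrable.

\begin{proposition}
\label{p:cov2}
Assume (d2). Let $\phi$ be a symmetric Lipschitz $C^1$ function whose gradient at every $x$ is nonnegative and ordered like $x$. Then $\Cov(\phi(\Xb),\psi(\Xb))\ge0$ for every dispersive $\psi$.
\end{proposition}
\begin{proof}
Suppose first that $a=-\infty$, $V$ is smooth, and $0<c\le V''\le C$. Let $\Pi_t$ be the semigroup of the independent diffusions $d\xi_t^i=-V'(\xi_t^i)\,dt+\sqrt2\,dB_t^i$, $i=1,\dots,N$. The semigroup representation of the covariance (see \cite{BGL}) is
\begin{equation}
\label{e:semigroup}
\Cov(\phi(\Xb),\psi(\Xb))=\int_0^\infty\Eb\big\langle\nabla\Pi_t\phi(\Xb),\nabla\psi(\Xb)\big\rangle\,dt .
\end{equation}
Differentiation with respect to the starting point $x$ gives
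\[
\partial_i\Pi_t\phi(x)=\Eb_x\big[e_t^i\,\partial_i\phi(\xi_t)\big]\ge0,\qquad e_t^i=\exp\Big(-\int_0^tV''(\xi_s^i)\,ds\Big).
\]
Let $x_i\ge x_j$, and let $\zeta$ be the minimum of $t$ and the first meeting time of $\xi^i$ and $\xi^j$. By the strong Markov property,
\[
\partial_l\Pi_t\phi(x)=\Eb_x\big[e_\zeta^l\,(\partial_l\Pi_{t-\zeta}\phi)(\xi_\zeta)\big],\qquad l=i,j .
\]
We have $\xi^i\ge\xi^j$ up to time $\zeta$, and $V''$ is nonincreasing. Hence $e_\zeta^i\ge e_\zeta^j$. If $\zeta<t$, the two partial derivatives at $\xi_\zeta$ are equal by symmetry. If $\zeta=t$, the $i$-th is at least the $j$-th by the assumption on $\phi$. Both are nonnegative. Thus $\nabla\Pi_t\phi(x)$ is ordered like $x$, and the claim follows from \eqref{e:semigroup} and \eqref{e:abel}.

In the general case, take $a_\nu\downarrow a$ with $a_\nu>a$. Keep $V'$ on $[a_\nu,\infty)$ and continue it linearly to the left with slope $\max\{\nu,V''(a_\nu+)\}$. Mollify the result at scale $1/\nu$ and add $x/\nu$. Let $V_\nu$ be the primitive that agrees with $V$ at a fixed point of $(a,\infty)$. After normalization, $e^{-V_\nu}$ is a density of the kind just treated. The convex functions $V_\nu$ converge to $V$ on $(a,\infty)$ and to $+\infty$ on $(-\infty,a)$. Since the limit is coercive, $e^{-V_\nu(x)}\le C'e^{-c'|x|}$ for all large $\nu$, with fixed positive constants. The covariances converge by dominated convergence.
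\end{proof}

\begin{theorem}
\label{t:cx}
Assume (d2). For every problem of the form \eqref{p:oce}, every kernel, every $N$, all comparable $h_1<h_2$, and every convex $\Phi:\Rb\to\Rb$,
\begin{equation}
\label{e:cx}
\Eb\,\Phi\big(\theta_{h_2}-\Eb[\theta_{h_2}]\big)\le\Eb\,\Phi\big(\theta_{h_1}-\Eb[\theta_{h_1}]\big).
\end{equation}
\end{theorem}
\begin{proof}
The convex order between centered variables is determined by the functions $(t-c)_+$. After mollifying them, we may assume that $\Phi$ is $C^2$ with $\Phi'$ and $\Phi''$ bounded. With the functions from \eqref{e:reduction}, put
\[
\psi=T^1-T^2,\qquad T_s=T^2+s\psi,\qquad \phi_s=\Phi'\big(T_s-\Eb[T_s(\Xb)]\big)
\]
for $s\in[0,1]$. Then
\begin{equation}
\label{e:interp}
\frac d{ds}\,\Eb\,\Phi\big(T_s(\Xb)-\Eb[T_s(\Xb)]\big)=\Cov\big(\phi_s(\Xb),\psi(\Xb)\big).
\end{equation}
The gradient of $\phi_s$ is a nonnegative multiple of $s\nabla T^1+(1-s)\nabla T^2$. By Proposition~\ref{p:cov2}, the derivative \eqref{e:interp} is nonnegative.
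\end{proof}

The choice $\Phi(t)=|t|$ removes the remainder term from the bound of \cite{DL} on the mean absolute deviation. The choice $\Phi(t)=t^2$, together with Corollary~\ref{c:iff}, shows that (d2) implies (d1).

\section{Applications}
\label{s:applications}

\subsection{Common loss distributions}

Condition (d2) holds for normal and left-truncated normal laws, the Gumbel law, gamma laws with shape at least one, and Weibull laws with shape in $[1,2]$. Every gamma law satisfies (d1), because its Stein kernel is linear. Further examples come from a closure property.

\begin{proposition}
Let $X$ satisfy (d1), and let $f:\Rb\to\Rb$ be convex and nondecreasing. If $Y=f(X)$ is nonconstant and has finite variance, then $Y$ satisfies (d1).
\end{proposition}
\begin{proof}
Let $f'$ be the left derivative. Put
\[
\tilde\tau(s)=\tau(s)f'(s)\int f'(t)\frac{k(s,t)}{g(s)}\,dt\quad\text{for }s\in(a,b),
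\]
and $\tilde\tau(a)=0$ if $a$ is finite. By \eqref{e:hoeffding}, $\Cov(Y,\chi(Y))=\Eb[\tilde\tau(X)\chi'(Y)]$ for all Lipschitz $C^1$ functions $\chi$. The three factors of $\tilde\tau$ are nonnegative and nondecreasing, the last one by \eqref{e:tp2}. Moreover, $\tilde\tau$ vanishes where $f$ is minimal, and $f$ is strictly increasing elsewhere. Hence $\tilde\tau(X)$ is a nondecreasing function of $Y$.
\end{proof}

Thus Theorem~\ref{t:main} covers every law with finite variance whose normal quantile plot is convex. It covers lognormal laws, Pareto laws with finite variance, and Weibull laws with shape at most two. It also covers the payments $(X-d)_+$ that arise from any of these under a deductible.

On the other hand, Corollary~\ref{c:iff} excludes all symmetric laws other than the normal ones, such as the Laplace, logistic and Student laws. All laws with $b<\infty$ are excluded too. Indeed, for $\mu<s<b$, condition (d1) would give
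\[
\tau(s)\bar H(s)\le\int_s^bg(t)\,dt\le(b-s)(b-\mu)\bar H(s).
\]
Letting $s\uparrow b$ would force $\tau(X)=0$ almost surely.

\subsection{Mean-square error for the Average Value-at-Risk}
\label{s:mse}

We consider the mean--AVaR problem and write $\theta_h=\kappa\bar X+(1-\kappa)A_h(\Xb)$ as before. The following two facts hold for every nonconstant $X$ with finite variance.

First, $\Var(\theta_h-\theta_0)>0$ for $h>0$ and $N\ge2$. To see this, let $I$ be uniform on $\{1,\dots,N\}$ and independent of $Z$. For a minimizer $u$, the event $B=\{x_I+hZ>u\}$ has probability $\alpha$, and
\[
A_h(x)=\tfrac1\alpha\Eb[x_I\one_B]+\tfrac1\alpha\Eb[hZ\one_B]\le A_0(x)+A_h(0).
\]
The second term attains its bound only if $B$ is an upper tail event of $Z$, up to a null set. The first term then equals the average of the $x_i$. Hence equality holds exactly for constant vectors $x$. The support of $\Xb$ contains both constant and nonconstant vectors, and $A_h-A_0$ is continuous, which proves the claim.

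Second, $\Var\theta_h\to\sigma^2/N$ as $h\to\infty$. Indeed, $G$ is uniformly continuous, so \eqref{e:weights} shows that $\nabla A_h\to\one/N$ uniformly on bounded sets. Thus $A_h(\Xb)-A_h(0)\to\bar X$, and dominated convergence applies.

Under (d1), the variance therefore decreases from that of SAA to that of the sample mean as $h$ grows. Without (d1), the loss can be large, even for log-concave data and $\kappa=0$. Let $-X$ be standard exponential, $N\ge2$, and $\alpha=1/N$. Then $\theta_0=\max_iX_i$ has variance $1/N^2$ and is independent of the spacings. Consequently,
\[
\Var\theta_h=\Var\theta_0+\Var(\theta_h-\theta_0)>\Var\theta_0
\]
for every kernel and every $h>0$. The ratio of the two variances tends to $N$ as $h\to\infty$.

The range of bandwidths that reduce the bias in \cite{DL} depends on the unknown bias of SAA. Proposition~\ref{p:disp} gives a range that depends on the law only through a bound on its density.

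\begin{theorem}
\label{t:mse}
Consider a mean--AVaR problem in which $X$ has a density bounded by $M$. If $h>0$ and
\begin{equation}
\label{e:range}
m_2(K)(Mh)^2+\frac{m_1(K)Mh}N\le\frac{2\alpha(1-\alpha)}{N+1},
\end{equation}
then $|\Eb[\theta_h]-\theta|\le|\Eb[\theta_0]-\theta|$. If, in addition, (d1) holds and $N\ge2$, then
\[
\Eb\big[(\theta_h^{(N)}-\theta)^2\big]<\Eb\big[(\theta_{SAA}^{(N)}-\theta)^2\big].
\]
\end{theorem}
\begin{proof}
The second claim follows from the first, from Theorem~\ref{t:main}, and from $\Var(\theta_h-\theta_0)>0$. Both biases are proportional to $1-\kappa$, so we take $\kappa=0$.

The variables $U_i=H(X_i)/M$ are uniform on $[0,1/M]$, and their spacings do not exceed those of $\Xb$. By Proposition~\ref{p:disp}(a), with $h_1\downarrow0$, the difference $A_h-A_0$ is a nonincreasing function of the spacings. It is nonnegative by Jensen's inequality. Hence $0\le\theta_h-\theta_0\le(A_h-A_0)(U_1,\dots,U_N)$.

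The $\lceil N\alpha\rceil$-th largest value $\hat U$ solves the SAA problem for the $U_i$. Using it in the smoothed problem gives
\[
\alpha N(A_h-A_0)(U_1,\dots,U_N)\le\sum_{i=1}^Ne(|U_i-\hat U|),\qquad e(t)=\Eb[(hZ-t)_+].
\]
Here $e(0)=hm_1(K)/2$ and $\int_0^\infty e(t)\,dt=h^2m_2(K)/4$. Uniform spacings are exchangeable, so the distances from $\hat U$ to the points on one side of it are distributed as an initial segment of the order statistics of the $U_i$. Each side therefore contributes at most $N\Eb[e(U_1)]\le NMh^2m_2(K)/4$ in expectation. We obtain
\begin{equation}
\label{e:gain}
0\le\alpha\,\Eb[\theta_h-\theta_0]\le\frac{hm_1(K)}{2N}+\frac{Mh^2m_2(K)}2 .
\end{equation}

To bound the bias of SAA from below, we use the formula
\[
\alpha\AVaR_\alpha(Y)=\int\big(\alpha\wedge P(Y>s)-\alpha\one_{\{s<0\}}\big)\,ds .
\]
Let $B_v$ be binomial with parameters $N$ and $v$, and put $\Delta(v)=\alpha\wedge v-\Eb[\alpha\wedge(B_v/N)]$. Jensen's inequality gives $\Delta\ge0$, and the bound on the density yields
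\[
\alpha\big(\theta-\Eb[\theta_0]\big)=\int\Delta(\bar H(s))\,ds\ge\frac1M\int_0^1\Delta(v)\,dv .
\]
When $v$ is uniform on $[0,1]$, the variable $B_v$ is uniform on $\{0,\dots,N\}$. The trapezoidal rule underestimates the integral of the concave function $\alpha\wedge v$, so $\sum_{j=0}^N\alpha\wedge\frac jN\le N(\alpha-\frac{\alpha^2}2)+\frac\alpha2$. Thus
\[
\alpha\big(\theta-\Eb[\theta_0]\big)\ge\frac{\alpha(1-\alpha)}{2(N+1)M}.
\]
Together with \eqref{e:range} and \eqref{e:gain}, this gives $0\le\Eb[\theta_h-\theta_0]\le2(\theta-\Eb[\theta_0])$, which proves the first claim.
\end{proof}

One estimator, with a bandwidth of order $N^{-1/2}$, therefore has a strictly smaller mean-square error than SAA at every law that satisfies (d1) and has a density bounded by $M$. In this nonparametric model, SAA is inadmissible for each $N\ge2$.

\subsection{Problems with simple recourse}
\label{s:recourse}

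Now let $X$ be a random vector in $\Rb^m$ with finite second moments, and let $K$ be a kernel on $\Rb^m$. Consider $U=\Rb^n$ and
\begin{equation}
\label{p:recourse}
F(u,x)=\langle\omega_0,x\rangle+\sum_{j=1}^nc_j\big(u_j+\ell_j(\langle\omega_j,x\rangle-u_j)\big),
\end{equation}
where $\omega_1,\dots,\omega_n\ne0$, and $c_j$ and $\ell_j$ are as in \eqref{p:oce}. With losses of type (l1), this is a simple recourse problem with an unconstrained first stage. An example is the newsvendor problem for several products with dependent demands.

\begin{theorem}
If $X$ is normal, with an arbitrary covariance matrix, then \eqref{e:cx} holds for all problems \eqref{p:recourse}, all kernels, all $N$, all comparable bandwidths, and all convex $\Phi$. Conversely, if for some kernel $\Var\theta_h^{(N)}\le\Var\theta_{SAA}^{(N)}$ for all problems \eqref{p:recourse} and all $h$ and $N$, then $X$ is normal, possibly degenerate.
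\end{theorem}
\begin{proof}
For $\omega\ne0$, the density of $\langle\omega,Z\rangle$ is a kernel on $\Rb$. Under the hypothesis of the converse, Corollary~\ref{c:iff} applied to $\pm\langle\omega,X\rangle$ shows that every linear form in $X$ is normal or constant. Hence $X$ is normal.

Let $X$ be normal. We proceed as in the proof of Theorem~\ref{t:cx}. Now $T_s$ is a convex function of the $N$ vector observations, invariant under their permutations. Moreover, $\psi(\Xb)=\sum_jc_j\psi_j(\mathbf Y^j)$, where $\psi_j$ is dispersive and $\mathbf Y^j=(\langle\omega_j,X_i\rangle)_{i\le N}$. By \eqref{e:interp}, it suffices to prove $\Cov(\phi_s(\Xb),\psi_j(\mathbf Y^j))\ge0$ for each $j$ such that $\mathbf Y^j$ is nonconstant.

Write $X_i=Y_i^jw+R_i$, where $w\in\Rb^m$ and the $R_i$ are independent, identically distributed normal vectors, independent of $\mathbf Y^j$. The covariance does not change if we replace $\phi_s(\Xb)$ by $\phi(\mathbf Y^j)$, where
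\[
\phi(y)=\Eb\big[\phi_s(y_1w+R_1,\dots,y_Nw+R_N)\big].
\]
This function is symmetric, Lipschitz and $C^1$. Fix $y_1+y_2$ and $y_3,\dots,y_N$, and condition on $R_1+R_2$ and $R_3,\dots,R_N$. The integrand becomes a bounded even function of $(y_1-y_2)w+R_1-R_2$ with convex sublevel sets. The vector $R_1-R_2$ is centered normal and independent of the conditioning variables.

Anderson's inequality \cite{And} states that $P(W+tw\in C)$ is nonincreasing in $|t|$ for a centered normal vector $W$ and a convex set $C=-C$. Hence $\phi$ is nondecreasing in $|y_1-y_2|$. By symmetry, $\nabla\phi(y)$ is ordered like $y$. (This use of Anderson's inequality is in the spirit of \cite{MO}.)

Adding a large multiple of $\sum_iy_i$ to $\phi$ makes its gradient nonnegative. The covariance is unaffected, because the sum of a normal sample is independent of its spacings. Proposition~\ref{p:cov2} completes the proof.
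\end{proof}

\section{Numerical illustration}
\label{s:numerical}

We report no new simulations, but the results can be compared with those of \cite{DL}, where $X$ is normal with mean $10$ and variance $3$. For $\alpha=0.05$, $N=100$ and the uniform kernel, the variances estimated there are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$h$ & 0 (SAA) & 0.05 & 0.2 & 0.35 & 0.5\\
\hline
Variance & 0.1830 & 0.1828 & 0.1806 & 0.1768 & 0.1717\\
\hline
\end{tabular}
\end{center}
By Theorem~\ref{t:main}, the exact variances are monotone in the same way for every level, kernel and sample size.

In this example $M=(6\pi)^{-1/2}$, $m_1(K)=1/2$ and $m_2(K)=1/3$. The next table gives the largest bandwidths allowed by \eqref{e:range}, rounded down. For every positive bandwidth up to these values, the mean-square error is provably smaller than that of SAA.
\begin{center}
\begin{tabular}{|c|c|c|c|}
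\hline
 & $N=100$ & $N=200$ & $N=500$\\
\hline
$\alpha=0.05$ & 0.20 & 0.14 & 0.09\\
$\alpha=0.2$ & 0.39 & 0.28 & 0.18\\
\hline
\end{tabular}
\end{center}

Our theorems do not cover bandwidths that are proportional to the spread of the sample. For such rules the correction no longer decreases with the spacings. In fact, for $\alpha=0.2$, $N=200$ and the uniform kernel, the two rules of thumb tested in \cite{DL} gave the variance $0.0341$, against $0.0339$ for SAA.

\section{Conclusions}

The variance reduction observed in \cite{DL} holds exactly, at every sample size, and it depends on the shape of the distribution. For the risk evaluation problems considered here, it is guaranteed precisely when the Stein kernel of the data is nondecreasing. This includes many of the right-skewed laws used to model losses, but only one symmetric family. Experiments with normal data therefore do not predict the behavior for other symmetric data.

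Several questions are not settled here. For a single fixed problem, a weaker condition than (d1) may suffice. We have shown that (d2) is sufficient for the convex order, but not that it is necessary. Finally, our proofs do not extend to decisions that multiply the data, such as portfolio weights, because smoothing then changes the linear form whose risk is evaluated.

\end{document}
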